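\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\SRIC}{\operatorname{SRIC}}

\title{Estimation Error, Covariance Uncertainty and the\\ Minimax Out-of-Sample Sharpe Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An investor fits $k$ parameters to $T$ years of normally distributed returns and estimates their covariance with $N$ degrees of freedom. Her risk model gives every portfolio variance up to a factor $C$, and the true Sharpe ratio is at least $s$. We ask what expected out-of-sample Sharpe ratio any method can guarantee. For $k\to\infty$, $k/N\to\gamma\in(0,1)$ and $Ts^2/k\to\beta\in(0,\infty)$ we show (1) that the plain sample Markowitz portfolio is asymptotically minimax if and only if $C\geq(1+\beta\gamma)/(1-\gamma)$. Below this threshold, and for $\beta\leq8$, we find (2) the limiting minimax Sharpe ratio in closed form. Linear shrinkage with an explicit intensity attains it. Without a risk model, (3) the Markowitz portfolio is minimax up to a factor $1+O((\log N/N)^{1/3})$, uniformly in $k\leq N-2$, $T$ and $s$. Up to this factor the Sharpe Ratio Information Criterion, corrected for the estimated covariance, estimates the best guarantee of any method.
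\end{abstract}

\section{Introduction}

A fitted portfolio earns a lower Sharpe ratio on new data than the true optimum. \citet{PS} call the difference \textit{estimation error}. They consider $k+1$ normally distributed return streams with known covariance, observed over $T$ years, and show that
\begin{equation}
\SRIC=\hat\rho-\frac{k}{T\hat\rho}
\label{eq_sric}
\end{equation}
is unbiased for the out-of-sample Sharpe ratio, where $\hat\rho$ is the maximal in-sample Sharpe ratio. This tells an investor what a parameter costs. They leave the additional loss from an estimated covariance as an open extension.

With a known covariance the cost cannot be avoided, since the fitted portfolio is minimax by rotational symmetry. With an estimated covariance this is far from clear. The sample covariance is a poor estimator in high dimensions, and a large literature replaces it by something better. Is the additional loss a defect of the plug-in method, or does every method suffer it? How good must prior knowledge of the covariance be before it reduces the loss, and how should it then be used?

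The performance of particular methods is well understood. The loss from inverting a sample covariance goes back to \citet{RMB} in signal processing. \citet{KWZ} derive the joint law of the in-sample and out-of-sample Sharpe ratio of the sample Markowitz portfolio, and \citet{ALZ} give the high-dimensional limit of the latter. \citet{RMP} analyze portfolios built on shrinkage estimators. \citet{KZ} and \citet{LW04,LW17} optimize within given families of combination or shrinkage rules.

Much less is known about all methods at once. \citet{Pav} bounds the expected out-of-sample Sharpe ratio of rules with an equivariance property by a Cram\'er--Rao argument. His bound charges nothing for estimating the covariance. \citet{FWZ} obtain minimax rates for estimating the true squared Sharpe ratio under sparsity. In regression, ridge is asymptotically minimax over spheres when the covariance of the predictors is known \citep{Dicker}, and least squares is minimax when the coefficients are unrestricted \citep{Mourtada}. Symmetry does not settle our problem. The Hunt--Stein theorem fails for the general linear group, the same obstacle that arises for Hotelling's $T^2$ test \citep{GKS}.

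We answer the questions above for normal returns and fewer parameters than observations. Let the sample covariance have $N$ degrees of freedom, and let a risk model give every portfolio variance up to a factor $C$. Let $V$ be the largest expected out-of-sample Sharpe ratio that any rule can guarantee when the true Sharpe ratio is at least $s$. Let $k\to\infty$ with $k/N\to\gamma\in(0,1)$ and $Ts^2/k\to\beta\in(0,\infty)$, and put
\begin{equation}
C^*=\frac{1+\beta\gamma}{1-\gamma}.
\label{eq_cstar}
\end{equation}
Our main result is that, if $\beta\leq 8$ or $C\geq C^*$,
\begin{equation}
\Big(\frac Vs\Big)^2\ \longrightarrow\ \max_{0\leq f\leq1}\
\underbrace{\vphantom{\frac{\beta}{(C)^2}}(1-\gamma f^2)}_{\text{noise in the covariance}}\ \cdot\
\underbrace{\frac{\beta}{\beta+\big(C-(C-1)f\big)^2}}_{\text{noise in the mean, error in the risk model}}.
\label{eq_intro}
\end{equation}
Here $f$ measures how far the rule relies on the sample covariance. At $C=1$ the best choice is $f=0$, and we are in the setting of \citet{PS}. At $C=C^*$ the best choice reaches $f=1$, which is the sample Markowitz portfolio. The threshold is sharp for every $\beta$: a risk model raises the limiting guarantee if and only if $C<C^*$.

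The threshold is low. With $100$ parameters, ten years of daily data and $s=2$, it is about $1.06$. A risk model that cannot place every portfolio variance within a band of $6\%$ adds nothing, to first order, to the guarantee of the Markowitz portfolio. The threshold is also observable, since $1+T\hat\rho^2/N$ estimates it.

The upper bounds on $V$ come from an exact result. We exhibit a random market in which the risk model is wrong in one direction only, and in which linear shrinkage of any given intensity, including zero, is the best of all rules at every sample size. The construction adapts the prior that \citet{KS} introduced for Hotelling's test.

Section~\ref{sec_setup} describes the set-up and Section~\ref{sec_main} states the main theorems. Section~\ref{sec_selection} relates them to SRIC and Section~\ref{sec_app} gives numerical examples. Section~\ref{sec_ext} lists what remains open, and Section~\ref{sec_conclusion} concludes. All proofs are in the appendix.

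\section{Set-Up}
\label{sec_setup}

There are $p=k+1$ return streams with annualized mean $\mu$ and positive definite covariance $\Sigma$. The investor observes independent statistics
\begin{equation}
\hat\mu\sim\mathcal N\big(\mu,\tfrac1T\Sigma\big),\qquad N\hat\Sigma\sim\operatorname{Wishart}_p(N,\Sigma).
\label{eq_model}
\end{equation}
Throughout the paper we assume (\ref{eq_model}) and $1\leq k\leq N-2$.

\begin{example}[Portfolio Choice]
If $n$ independent and identically distributed normal return vectors are observed over $T$ years, their annualized sample mean and sample covariance are sufficient and satisfy (\ref{eq_model}) with $N=n-1$. The set-up of \citet{PS} is the limit $N\to\infty$ with $k$ and $T$ fixed.
\end{example}

The out-of-sample Sharpe ratio of a portfolio $\theta\neq0$, the true Sharpe ratio and the maximal in-sample Sharpe ratio are
\[
\tau(\theta)=\frac{\mu^\top\theta}{\sqrt{\theta^\top\Sigma\theta}},\qquad
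\tau^*=\sqrt{\mu^\top\Sigma^{-1}\mu},\qquad
\hat\rho=\sqrt{\hat\mu^\top\hat\Sigma^{-1}\hat\mu}.
\]
Always $|\tau(\theta)|\leq\tau^*$. A \textit{risk model} is a known positive definite matrix $\Sigma_0$.

\begin{definition}[Minimax Sharpe ratio]
For $s>0$ and $1\leq C<\infty$ let
\[
\M(s,C)=\big\{(\mu,\Sigma):\ \tau^*\geq s,\ \ C^{-1}\Sigma_0\preceq\Sigma\preceq\Sigma_0\big\}.
\]
Let $\M(s,\infty)$ be the set of all $(\mu,\Sigma)$ with $\tau^*\geq s$. A rule is any measurable, possibly randomized, function $\hat\theta\neq0$ of $(\hat\mu,\hat\Sigma)$. It may depend on $s$, $C$ and $\Sigma_0$. Its guarantee is $\inf_{\M(s,C)}\E[\tau(\hat\theta)]$, and the minimax Sharpe ratio is
\[
V(s,C)=\sup_{\hat\theta}\ \inf_{\M(s,C)}\E\big[\tau(\hat\theta)\big].
\]
\end{definition}

A two-sided band around a risk model takes this form after rescaling $\Sigma_0$.

\begin{notation}
For $a\geq0$ the linear shrinkage portfolio is
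\[
\hat\theta_a=(\hat\Sigma+a\Sigma_0)^{-1}\hat\mu,
\]
so that $\hat\theta_0$ is the sample Markowitz portfolio. In asymptotic statements $N$, $T$, $s$ and $\Sigma_0$ may depend on $k$, the factor $C$ is fixed, and
\begin{equation}
k\to\infty,\qquad k/N\to\gamma\in(0,1),\qquad Ts^2/k\to\beta\in(0,\infty).
\label{eq_regime}
\end{equation}
We write
\[
e(f)=\frac{\beta(1-\gamma f^2)}{\beta+(C-(C-1)f)^2},\qquad
v(\beta,\gamma,C)=\max_{0\leq f\leq1}\sqrt{e(f)},\qquad
v_M=\sqrt{\frac{\beta(1-\gamma)}{1+\beta}}.
\]
A rule attains the limit of $V/s$ if its guarantee, divided by $s$, has the same limit.
\end{notation}

\section{Main Theorem}
\label{sec_main}

For $1<C<\infty$, and with $C^*$ from (\ref{eq_cstar}), define the shrinkage intensity
\begin{equation}
a^*=\frac{(1-\gamma)(C^*-C)_+}{C(C-1)}.
\label{eq_astar}
\end{equation}
We will see that the maximizer $f^*$ of $e$ is the smaller root of $\gamma f^2-(1+\gamma+a^*)f+1=0$, so $v$ is explicit.

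\begin{theorem}[Minimax Sharpe ratio]\label{thm_main}
Assume (\ref{eq_model}) and (\ref{eq_regime}).
\begin{enumerate}
\item If $C^*\leq C\leq\infty$, then $V(s,C)/s\to v_M$, and the Markowitz portfolio attains this limit.
\item If $1<C<C^*$, the guarantee of the Markowitz portfolio divided by $s$ still tends to $v_M$, but
\[
v_M<\liminf\frac{V(s,C)}s\leq\limsup\frac{V(s,C)}s\leq v(\beta,\gamma,C).
\]
\item If $1<C<C^*$ and $\beta\leq8$, then $V(s,C)/s\to v(\beta,\gamma,C)$, and $\hat\theta_{a^*}$ attains this limit. The condition $\beta\leq8$ can be weakened to
\begin{equation}
\beta(R-1)\leq2R^2,\qquad\text{where } R=C-(C-1)f^*.
\label{eq_condition}
\end{equation}
\end{enumerate}
\end{theorem}

The condition $\beta\leq8$ covers the cases in which noise in the mean matters most. It holds whenever, with a known covariance and $\tau^*=s$, estimation error costs at least $6\%$ of the true Sharpe ratio in the limit.

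The next theorem identifies the markets that make the problem hard. It involves no approximation.

\begin{theorem}[Least favorable markets]\label{thm_bayes}
Assume (\ref{eq_model}), let $\Sigma_0=I$, and fix $a\geq0$ and $c>0$. Draw $\xi\in\R^p$ from the probability density proportional to
\begin{equation}
\big(1+|\xi|^2\big)^{-(N+2)/2}\exp\Big(\frac c2\,\frac{|\xi|^2}{1+|\xi|^2}-\frac{aN}2|\xi|^2\Big),
\label{eq_prior}
\end{equation}
and set
\begin{equation}
\Sigma=(I+\xi\xi^\top)^{-1},\qquad\mu=\sqrt{c/T}\ \Sigma\xi.
\label{eq_market}
\end{equation}
Then $\hat\theta_a$ maximizes $\E[\tau(\hat\theta)]$ over all rules, where the expectation is over both $\xi$ and the data.
\end{theorem}

In the market (\ref{eq_market}) the optimal portfolio is $\xi$, and $\xi$ is also the one direction in which the risk model overstates the variance. Directions with a small sample variance are therefore evidence about $\xi$. The Markowitz portfolio is usually criticized for loading on such directions, but for $a=0$ this is exactly the right inference. Since only these markets are used, the upper bounds in Theorem~\ref{thm_main} hold even for an investor who knows that $\Sigma-\Sigma_0$ has rank one.

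Without a risk model we can drop the regime (\ref{eq_regime}). Let $\chi_j(\lambda)$ denote the square root of a $\chi^2$ variable with $j$ degrees of freedom and noncentrality $\lambda$, write $\chi_j=\chi_j(0)$, and put
\[
m_j=\E[\chi_j]=\sqrt2\,\frac{\Gamma((j+1)/2)}{\Gamma(j/2)},\qquad
\kappa=\frac{m_{N-k+1}}{m_{N+1}},\qquad
\Psi(s)=\kappa\,\E\Big[\frac{\sqrt T\,s^2}{\chi_{k+3}(Ts^2)}\Big].
\]
The Markowitz portfolio has $\E[\tau(\hat\theta_0)]=\Psi(\tau^*)$, and its guarantee is $\Psi(s)$. This follows from the distribution in \citet{KWZ}, and we include a short derivation. The factor $\kappa\approx\sqrt{1-k/N}$ is the loss from estimating the covariance.

\begin{theorem}[Finite samples]\label{thm_finite}
Assume (\ref{eq_model}). There are absolute constants $K$ and $K'$ such that for all $1\leq k\leq N-2$, $T>0$ and $s>0$,
\[
1\leq\frac{V(s,\infty)}{\Psi(s)}\leq1+\min\bigg\{\frac k{N-k+1},\ K\sqrt{\frac{\log(k+1)}k}\bigg\}\leq1+K'\Big(\frac{\log N}N\Big)^{1/3}.
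\]
\end{theorem}

The error is relative. The bound therefore remains informative for very weak signals and for $k$ close to $N$, where $\Psi(s)$ is a tiny fraction of $s$.

\section{Model Selection (Sharpe Information Criterion)}
\label{sec_selection}

\subsection{SRIC with an Estimated Covariance}

A model with many parameters might score badly on SRIC only because it was fitted naively. Theorem~\ref{thm_finite} answers this objection in the worst case. Define
\[
\SRIC_N=\kappa\Big(\frac{m_{N-k-1}}{\sqrt N}\,\hat\rho-\frac{\sqrt N}{m_{N-k}}\,\frac k{T\hat\rho}\Big).
\]
For large $N-k$ this is close to $\hat\rho-\frac k{T\hat\rho}-\frac kN\hat\rho$, that is, to (\ref{eq_sric}) with one more penalty.

\begin{theorem}\label{thm_sric}
Assume (\ref{eq_model}) and $\tau^*>0$. Then $\E[\SRIC_N]=\E[\tau(\hat\theta_0)]$, and
\[
\E[\SRIC_N]\leq V(\tau^*,\infty)\leq\Big(1+K'(\log N/N)^{1/3}\Big)\E[\SRIC_N].
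\]
\end{theorem}

The unbiasedness is an easy consequence of known results. The new part is the upper bound. It says that comparing models by $\SRIC_N$ compares estimates of what the best method could guarantee within each of them.

\subsection{Choosing the Shrinkage Intensity}

The intensity $a^*$ depends on $\beta$ only through $C^*$, which can be read off the in-sample Sharpe ratio. Put
\[
\hat C=1+\frac{T\hat\rho^2}N,\qquad\hat a=\frac{(1-k/N)(\hat C-C)_+}{C(C-1)}.
\]

\begin{theorem}\label{thm_adaptive}
Let $1<C<\infty$. Consider a sequence of markets with $C^{-1}\Sigma_0\preceq\Sigma\preceq\Sigma_0$ for which (\ref{eq_model}) holds, and (\ref{eq_regime}) holds with $s=\tau^*$. Then $\hat C\to C^*$ in probability. If $\beta\leq8$ or $C\geq C^*$, then
\[
\liminf\ \E\big[\tau(\hat\theta_{\hat a})\big]/\tau^*\geq v(\beta,\gamma,C).
\]
\end{theorem}

Under these conditions the investor needs to specify only the accuracy $C$ of her risk model.

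\section{Applications}
\label{sec_app}

The numbers in this section are evaluations of the limit formulas, not simulations.

\subsection{Monthly Data}

Take $T=20$ years of monthly returns, $k=60$ and $s=\sqrt3$. Then $\gamma\approx1/4$, $\beta=1$ and $C^*\approx5/3$.

\begin{center}
\begin{tabular}{l|ccccc}
\hline
$C$ & $1$ & $1.1$ & $1.25$ & $1.5$ & $5/3$\\ \hline\hline
Intensity $a^*$ & $\infty$ & $3.86$ & $1.00$ & $0.17$ & $0$\\
Minimax, $v$ & $0.707$ & $0.676$ & $0.643$ & $0.617$ & $0.612$\\
Markowitz, $v_M$ & $0.612$ & $0.612$ & $0.612$ & $0.612$ & $0.612$\\
Risk model alone & $0.707$ & $0.673$ & $0.625$ & $0.555$ & $0.514$\\ \hline
\end{tabular}
\end{center}
\noindent\textbf{Table 1:} Shrinkage intensity and out-of-sample Sharpe ratios as fractions of $s$. The first column is the limit $C\downarrow1$.
\medskip

The last row is the portfolio $\Sigma_0^{-1}\hat\mu$ in the market (\ref{eq_market}) with $|\xi|^2=C-1$ and $\tau^*=s$. There $\mu^\top\hat\mu\approx s^2/C$ and $\hat\mu^\top\Sigma\hat\mu\approx s^2/C^2+k/T$, which gives the fraction $\sqrt{\beta/(\beta+C^2)}$. The table shows that a band of $25\%$ in variances already removes two thirds of the advantage of knowing the covariance.

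\subsection{What Shrinkage Relies On}

In the market (\ref{eq_market}) the risk model is correct in $k$ out of $k+1$ directions. In Frobenius norm it is a far better estimate of $\Sigma$ than $\hat\Sigma$. Yet at $C=5/3$ it delivers $51\%$ of the true Sharpe ratio, while $\hat\Sigma$ delivers $61\%$.

This does not contradict the success of shrinkage in practice. It shows that for $C\geq C^*$ a first-order gain in the guarantee requires some further assumption. One such assumption is that high Sharpe ratios do not hide in directions of low variance, as in \citet{KNS}. Another is that the direction of the mean is unrelated to the covariance, as in \citet{LW17}.

\section{Extensions}
\label{sec_ext}

Three questions remain open.

First, when $C<C^*$ and (\ref{eq_condition}) fails, which requires $\beta>8$, we prove only the bounds in part 2 of Theorem~\ref{thm_main}. We do not determine the limit there.

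Second, Theorem~\ref{thm_finite} does not say that the Markowitz portfolio is exactly minimax in finite samples, and we do not claim that its error term is optimal.

Third, we have assumed normal returns and $k<N$. The upper bounds carry over to every class of return distributions that contains the normal ones. Whether they are attained under heavy tails is a separate problem.

\section{Conclusion}
\label{sec_conclusion}

For normal returns and fewer parameters than observations, the loss that the Markowitz portfolio suffers from an estimated covariance is, in large samples, shared by every method in the worst case. In the proportional regime a risk model reduces this loss exactly when its accuracy factor is below a threshold estimated by $1+T\hat\rho^2/N$. In that case, and for $\beta\leq8$, linear shrinkage with intensity (\ref{eq_astar}) is an asymptotically optimal way to use it. Formula (\ref{eq_intro}) then gives the attainable Sharpe ratio over the whole range from a known to a completely unknown covariance.

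\section{Appendix}

Multiplying all returns by $\Sigma_0^{-1/2}$, we may assume $\Sigma_0=I$.

We use one fact about the prior (\ref{eq_prior}) twice. Put $z=|\xi|^2/(1+|\xi|^2)$. In the market (\ref{eq_market}), $\Sigma$ has the eigenvalue $1-z$ in direction $\xi$ and the eigenvalue $1$ on the orthogonal complement, and $T\tau^{*2}=cz$. In polar coordinates, the density of $z$ on $(0,1)$ is proportional to
\begin{equation}
z^{(k-1)/2}\,(1-z)^{(N-k-1)/2}\exp\Big(\frac{cz}2-\frac{aN}2\,\frac z{1-z}\Big).
\label{eq_z}
\end{equation}
This function is integrable and log-concave.

\subsection{Proof of Theorem \ref{thm_main}}

The proof uses Theorem~\ref{thm_bayes}, which is proved independently in the next subsection. We begin with the performance of linear shrinkage. Formulas of this type are standard, see \citet{RMP}.

\begin{lemma}\label{lem_equiv}
Let $k\to\infty$, $k/N\to\gamma\in(0,1)$, and fix $a\geq0$ and $C<\infty$. Consider a sequence of markets with $C^{-1}I\preceq\Sigma\preceq I$ and with $b=T\tau^{*2}/N$ bounded away from zero. Let $x\geq0$ solve
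\begin{equation}
x\big(1-N^{-1}\tr F\big)=a,\qquad F=\Sigma(\Sigma+xI)^{-1}.
\label{eq_x}
\end{equation}
Put $D=N^{-1}\tr F^2$ and $\delta=\Sigma^{-1/2}\mu/\tau^*$, a unit vector. Then, in probability,
\begin{equation}
\frac{\tau(\hat\theta_a)}{\tau^*}-\frac{\delta^\top F\delta\,\sqrt{1-D}}{\sqrt{\delta^\top F^2\delta+D/b}}\to0.
\label{eq_equiv}
\end{equation}
The same holds with $\hat\theta_{\hat a}$ in place of $\hat\theta_a$ if $\hat a\geq0$ and $\hat a\to a$ in probability. For $\hat\theta_0$ no bounds on $\Sigma$ are needed.
\end{lemma}

\begin{proof}
Let $W=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$ and $M=a\Sigma^{-1}$. Let $w=\Sigma^{-1/2}\hat\mu/\tau^*=\delta+Z/\sqrt{bN}$, where $Z$ is standard normal and independent of $W$. Then
\begin{equation}
\frac{\tau(\hat\theta_a)}{\tau^*}=\frac{\delta^\top(W+M)^{-1}w}{\sqrt{w^\top(W+M)^{-2}w}}.
\label{eq_white}
\end{equation}
For $t\geq0$ let $h(t)$ be the unique positive solution of
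\[
\frac1h=1+\frac1N\tr Q(t),\qquad Q(t)=\big((h+t)I+M\big)^{-1}.
\]
Equivalently $h=1-N^{-1}\tr(hQ)$, so $1-p/N\leq h\leq1$.

We use two published results for $NW\sim\operatorname{Wishart}_p(N,I)$. The smallest eigenvalue of $W$ tends to $(1-\sqrt\gamma)^2$ \citep{Silverstein}. And for bounded deterministic $M\succeq0$, bounded deterministic vectors $u_1,u_2$ and each fixed $t>0$,
\[
\Delta(t)=u_1^\top\big((W+M+tI)^{-1}-Q(t)\big)u_2\to0
\]
in probability \citep[Theorem 1]{RM}. By conditioning, the vectors may be random if they are independent of $W$ and bounded in probability.

Put $D(t)=h^2\tr Q^2/N\leq p/N$. Differentiating the equation for $h$ gives $h'=(1+h')D(t)$, and hence $Q'=-Q^2/(1-D(t))$. So, with probability tending to one, $|\Delta'|$ and $|\Delta''|$ are bounded on $[0,\infty)$ by a constant times $|u_1||u_2|$. Taking $t$ small shows first that $\Delta(0)\to0$ and then that $\Delta'(0)\to0$.

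At $t=0$, equation (\ref{eq_x}) is solved by $x=a/h$, with $hQ=F$ and $D(0)=D$. Therefore
\[
\delta^\top(W+M)^{-1}w=\frac{\delta^\top Fw}h+o_P(1),\qquad
w^\top(W+M)^{-2}w=\frac{w^\top F^2w}{h^2(1-D)}+o_P(1).
\]
By Chebyshev's inequality, $\delta^\top Fw=\delta^\top F\delta+o_P(1)$ and $w^\top F^2w=\delta^\top F^2\delta+D/b+o_P(1)$. Since $x$ is bounded and $F\succeq(1+Cx)^{-1}I$, the denominator in (\ref{eq_white}) stays away from zero, and (\ref{eq_equiv}) follows.

Replacing $a$ by $\hat a$ changes $(W+M)^{-1}$ by at most $C|\hat a-a|/\lambda_{\min}(W)^2$ in norm. For $\hat\theta_0$ we have $M=0$ and $F=I$, whatever $\Sigma$ is.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
\textit{Step 1: the maximizer of $e$.} Let $1<C<\infty$ and
\[
A(x)=x\Big(1-\frac\gamma{1+x}\Big),\qquad x\geq0.
\]
This function increases strictly from $0$ to $\infty$, and $A(1/f-1)=(1-f)(1-\gamma f)/f$. With $R_f=C-(C-1)f$, the derivative $e'(f)$ has the sign of
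\[
(C-1)(1-\gamma f^2)R_f-\gamma f(\beta+R_f^2)
=C(C-1)f\Big(A(1/f-1)-\frac{(1-\gamma)(C^*-C)}{C(C-1)}\Big).
\]
Hence $e$ has the unique maximizer $f^*=1/(1+\bar x)$ on $[0,1]$, where $A(\bar x)=a^*$. If $C\geq C^*$, then $f^*=1$ and $v=v_M$. If $C<C^*$, then $f^*<1$ and $v>v_M$. Note that $R=R_{f^*}=(1+C\bar x)/(1+\bar x)$.

\medskip
\textit{Step 2: the guarantee of the Markowitz portfolio.} For $a=0$ the fraction in (\ref{eq_equiv}) is
\[
\Big(\frac{1-p/N}{1+p/(T\tau^{*2})}\Big)^{1/2},
\]
whatever $\Sigma$ is. It increases in $\tau^*$ and tends to $v_M$ at $\tau^*=s$. As $|\tau|/\tau^*\leq1$, the convergence in (\ref{eq_equiv}) also holds in mean. So for every $C$ the guarantee of $\hat\theta_0$, divided by $s$, tends to $v_M$.

\medskip
\textit{Step 3: the guarantee of $\hat\theta_{a^*}$.} Let $1<C<C^*$, write $a=a^*>0$, and assume (\ref{eq_condition}). This covers $\beta\leq8$, because $R^2\geq4(R-1)$.

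Take any sequence of markets in $\M(s,C)$. Pass to a subsequence along which $x$, $D$, $1/b$, $\delta^\top F\delta$ and $\delta^\top F^2\delta$ converge, and denote the limits by the same symbols. Then $1/b\leq1/(\beta\gamma)$. By Lemma~\ref{lem_equiv}, $\E[\tau(\hat\theta_a)]/\tau^*$ tends to the limit $L>0$ of the fraction in (\ref{eq_equiv}). Since $\tau^*\geq s$, it suffices to show $L^2\geq e(f^*)$.

The eigenvalues of $F$ lie between $1/(1+Cx)$ and $1/(1+x)$. By (\ref{eq_x}), $N^{-1}\tr F\to1-a/x$. Therefore
\begin{equation}
1-\frac ax\leq\frac\gamma{1+x},\qquad D\leq\frac{1-a/x}{1+x}\leq\frac\gamma{(1+x)^2}.
\label{eq_D}
\end{equation}
The first inequality says $A(x)\leq a$, so $x\leq\bar x$. The derivative of $y\mapsto(1-a/y)/(1+y)$ has the sign of $a(1+2y)-y^2$. This is positive on $(0,\bar x]$, because there $a\geq A(y)\geq y^2/(1+y)$. Consequently
\[
D\leq\frac{1-a/\bar x}{1+\bar x}=\gamma f^{*2}.
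\]
The ratio $(1+Cx)/(1+x)$ increases in $x$ and so is at most $R$. By (\ref{eq_D}), $(1+Cx)^2D/b\leq R^2/\beta$. Moreover, in the limit the eigenvalues of $G=(1+Cx)F$ lie in $[1,R]$. With $g=\delta^\top G\delta\geq1$ this gives $\delta^\top G^2\delta\leq(1+R)g-R$. Altogether
\[
\frac{1-\gamma f^{*2}}{L^2}\leq\frac{(1+R)g-R+R^2/\beta}{g^2}
=1+\frac{R^2}\beta-\frac{g-1}{g^2}\Big((g+1)\frac{R^2}\beta-(R-g)\Big).
\]
The last bracket is at least $2R^2/\beta-(R-1)$, which is nonnegative by (\ref{eq_condition}). Hence $L^2\geq e(f^*)$.

\medskip
\textit{Step 4: the upper bound for all rules.} Let $1<C\leq\infty$. Choose $\beta'>\beta$ and $1<C'<\min(C,C^*)$. Let $a'$, $\bar x'$, $f'$ and $R'$ be the quantities $a^*$, $\bar x$, $f^*$ and $R$ for $(\beta',\gamma,C')$. Then
\[
a'=\frac{1+\beta'\gamma-(1-\gamma)C'}{C'(C'-1)}>0.
\]
Use the prior of Theorem~\ref{thm_bayes} with $a=a'$ and $c=N\beta'\gamma C'/(C'-1)$. The logarithm of (\ref{eq_z}), multiplied by $2/N$, is concave and converges locally uniformly on $(0,1)$ to the strictly concave function
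\[
\gamma\log z+(1-\gamma)\log(1-z)+\frac{\beta'\gamma C'}{C'-1}\,z-\frac{a'z}{1-z}.
\]
The derivative of this function at $z_0=1-1/C'$ is
\[
\frac{C'}{C'-1}\Big(\gamma-(1-\gamma)(C'-1)+\beta'\gamma-a'C'(C'-1)\Big)=0.
\]
By concavity, the density of $z$ outside any neighborhood of $z_0$ is exponentially small compared with its values close to $z_0$. So $z\to z_0$ in probability. The smallest eigenvalue of $\Sigma$ then tends to $1/C'$, and $\tau^{*2}/s^2\to\beta'/\beta>1$. Thus the market lies in $\M(s,C)$ with probability tending to one. In every market of the prior, $|\tau|\leq\sqrt{c/T}=O(s)$.

The prior average of $\E[\tau(\hat\theta)]$ is therefore at least the guarantee of $\hat\theta$ minus $o(s)$, uniformly over rules with a nonnegative guarantee. By Theorem~\ref{thm_bayes},
\[
V(s,C)\leq\E\big[\tau(\hat\theta_{a'})\big]+o(s),
\]
where the expectation includes the prior.

Along any sequence of markets (\ref{eq_market}) with $z\to z_0$ we have $\delta=\xi/|\xi|$, $x\to\bar x'$, $D\to\gamma f'^2$ and $b\to\beta'\gamma$. The vector $\delta$ is an eigenvector of $F$, with eigenvalue tending to $1/(1+C'\bar x')=f'/R'$. By Lemma~\ref{lem_equiv},
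\[
\frac{\tau(\hat\theta_{a'})}{\tau^*}\to\Big(\frac{\beta'(1-\gamma f'^2)}{\beta'+R'^2}\Big)^{1/2}=v(\beta',\gamma,C')
\]
in probability. As this holds along every such sequence, it holds under the prior. Bounded convergence gives
\[
\limsup V(s,C)/s\leq\sqrt{\beta'/\beta}\ v(\beta',\gamma,C').
\]
Let $\beta'\downarrow\beta$ and $C'\uparrow\min(C,C^*)$. Since $v$ is continuous, the bound becomes $v(\beta,\gamma,\min(C,C^*))$.

\medskip
\textit{Step 5: conclusion.} Part 1 follows from Steps 1, 2 and 4, and part 3 from Steps 3 and 4. In part 2 only the strict inequality is left. As $C''\uparrow C^*$, the value of $R$ belonging to $C''$ tends to $1$. So (\ref{eq_condition}) holds for some $C''\in(C,C^*)$. Since $\M(s,C)\subset\M(s,C'')$, Steps 3 and 1 give $\liminf V(s,C)/s\geq v(\beta,\gamma,C'')>v_M$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_bayes}}

\begin{proof}
Write $X=\sqrt T\hat\mu$, $S=N\hat\Sigma$ and $q=|\xi|^2$. We have $\det\Sigma^{-1}=1+q$ and $\Sigma\xi=\xi/(1+q)$. As a function of $\xi$, the likelihood of $(X,S)$ is thus proportional to
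\[
(1+q)^{(N+1)/2}\exp\Big(-\frac12\xi^\top(S+XX^\top)\xi+\sqrt c\,\xi^\top X-\frac c2\,\frac q{1+q}\Big).
\]
Multiply by (\ref{eq_prior}). The posterior density is proportional to $(1+q)^{-1/2}$ times the density of $\mathcal N(y,B^{-1})$, where
\[
B=S+XX^\top+aNI,\qquad y=\sqrt c\,B^{-1}X.
\]
By the Sherman--Morrison formula, $y$ is a positive multiple of $\hat\theta_a$. It is nonzero almost surely.

For a unit vector $u$ put $t=\xi^\top u$. Then $\sqrt T\mu^\top u=\sqrt c\,t/(1+q)$ and $u^\top\Sigma u=(1+q-t^2)/(1+q)$. Up to a positive factor that does not depend on $u$, the posterior mean of $\tau(u)$ is therefore
\[
\Phi(u)=\E\bigg[\frac t{(1+q)\sqrt{1+q-t^2}}\bigg],\qquad\xi\sim\mathcal N(y,B^{-1}).
\]
We have to show that $y/|y|$ maximizes $\Phi$ on the unit sphere.

The key is that, for fixed $q$,
\[
\frac\partial{\partial t}\ \frac t{(1+q)\sqrt{1+q-t^2}}=(1+q-t^2)^{-3/2}=\big(1+|\xi_\perp|^2\big)^{-3/2},
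\]
where $\xi_\perp=\xi-tu$. The right side depends on $\xi$ only through $\xi_\perp$. This is why (\ref{eq_prior}) has the exponent $(N+2)/2$, whereas the construction of \citet{KS} cancels the exponent $(N+1)/2$ of the likelihood exactly.

Let $u\neq\pm y/|y|$ and $d=y-(y^\top u)u\neq0$. The vector $\xi_\perp$ is normal with mean $d$ and some covariance $\Lambda\succeq0$. The derivative of $\Phi$ at $u$ in the tangent direction $d$ is
\[
\E\Big[d^\top\xi_\perp\big(1+|\xi_\perp|^2\big)^{-3/2}\Big]
=\frac1{\Gamma(3/2)}\int_0^\infty\sqrt\ell\,e^{-\ell}\ \E\Big[d^\top\xi_\perp\,e^{-\ell|\xi_\perp|^2}\Big]\,d\ell.
\]
Gaussian integration by parts gives
\begin{equation}
\E\Big[\xi_\perp\,e^{-\ell|\xi_\perp|^2}\Big]=\E\Big[e^{-\ell|\xi_\perp|^2}\Big]\,(I+2\ell\Lambda)^{-1}d.
\label{eq_tilt}
\end{equation}
Since $d^\top(I+2\ell\Lambda)^{-1}d>0$, the derivative is positive. So $\Phi$ increases strictly along every great half circle from $-y/|y|$ to $y/|y|$. These half circles cover the sphere because $p\geq2$.
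\end{proof}

\subsection{Proof of Theorem \ref{thm_finite}}

We use the following fact \citep[Theorem 3.2.12]{Muirhead}. If $S\sim\operatorname{Wishart}_r(N,\Sigma)$ with $N\geq r$, and $Y\neq0$ is independent of $S$, then
\begin{equation}
\frac{Y^\top\Sigma^{-1}Y}{Y^\top S^{-1}Y}\sim\chi^2_{N-r+1},\quad\text{independently of }Y.
\label{eq_wishart}
\end{equation}

\begin{proof}
\textit{Step 1: the function $\Psi$.} The law of $\tau(\hat\theta_0)$ is invariant under linear transformations of the returns, so take $\Sigma=I$. Condition on $\hat\mu$ and rotate it onto the first axis. Then $\hat\theta_0$ is a positive multiple of $(1,-\eta)$, where $\eta=\hat\Sigma_{22}^{-1}\hat\Sigma_{21}\in\R^k$. Given $\hat\Sigma_{22}$, the vector $\eta$ is $\mathcal N(0,(N\hat\Sigma_{22})^{-1})$. It is symmetric, and by (\ref{eq_wishart}) $|\eta|^2$ is distributed as $\chi_k^2/\chi^2_{N-k+1}$ with independent numerator and denominator. So $(1+|\eta|^2)^{-1}$ is $\operatorname{Beta}(\frac{N-k+1}2,\frac k2)$, and its square root has mean $\kappa$. This yields
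\begin{equation}
\E\big[\tau(\hat\theta_0)\,\big|\,\hat\mu\big]=\kappa\,\tau(\Sigma^{-1}\hat\mu),\qquad
\kappa\geq\frac{N-k+1}{N+1}\geq\frac1{k+1},
\label{eq_kappa}
\end{equation}
where the middle term is the mean of the Beta variable.

Let $X=\sqrt T\hat\mu$. Write $1/|X|$ as a mixture of the functions $e^{-\ell|X|^2}$ and apply the identity (\ref{eq_tilt}) with $\Lambda=I$. Since $(1+2\ell)^{-1}$ is the Laplace transform of $\chi^2_2$, we obtain
\[
\E\big[X/|X|\big]=\sqrt T\mu\ \E\big[1/\chi_{k+3}(T\tau^{*2})\big].
\]
Hence $\E[\tau(\hat\theta_0)]=\Psi(\tau^*)$.

We need three properties of $\Psi$. First, it is increasing, because for fixed noise the cosine between $X$ and $\mu$ increases with $|\mu|$. So the guarantee of $\hat\theta_0$ is $\Psi(s)$, which proves the lower bound of the theorem. Second, $\Psi(s)/s^2$ is decreasing, because $\chi_{k+3}(\lambda)$ increases stochastically in $\lambda$. Thus
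\begin{equation}
\Psi(\tau^*)\leq\Psi(s)\max\big(1,\tau^{*2}/s^2\big).
\label{eq_growth}
\end{equation}
Third, by Jensen's inequality and (\ref{eq_kappa}),
\begin{equation}
\Psi(s)\geq\frac{\kappa\sqrt Ts^2}{\sqrt{k+3+Ts^2}}\geq\frac{s\min(1,\sqrt Ts)}{(k+1)\sqrt{k+4}}.
\label{eq_psilow}
\end{equation}

\medskip
\textit{Step 2: the first upper bound.} Let $\Sigma=I$ and draw $\mu$ uniformly from the sphere of radius $s$. The posterior mean of $\mu$ is a positive multiple of $\hat\mu$, so $\hat\mu$ is the best rule on average. By (\ref{eq_kappa}) its value is $\Psi(s)/\kappa$. Hence
\[
\frac{V(s,\infty)}{\Psi(s)}\leq\frac1\kappa\leq1+\frac k{N-k+1}\leq 1+k.
\]

\medskip
\textit{Step 3: the second upper bound.} By Step 2 we may assume that $k$ exceeds an absolute constant, so that $\varepsilon=\sqrt{12\log k/(k-1)}\leq1/2$. Put
\[
j=\frac{k-1}2,\qquad j'=\frac{N-k-1}2>0,\qquad\lambda_0=\frac{Ts^2}{1-\varepsilon},\qquad c=\lambda_0+\frac{j'}{j/\lambda_0+1/2}.
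\]
Use the prior of Theorem~\ref{thm_bayes} with this $c$ and $a=0$. By (\ref{eq_z}), $\lambda=T\tau^{*2}$ has density proportional to $\lambda^j(c-\lambda)^{j'}e^{\lambda/2}$ on $(0,c)$, and our choice of $c$ puts its mode at $\lambda_0$.

Let $\pi$ be the density of $Y=\lambda/\lambda_0$. The function $\log\pi(y)-j\log y$ is concave with derivative $-j$ at $y=1$. Therefore
\[
\pi(y)/\pi(1)\leq\exp\big(j(\log y-y+1)\big).
\]
By log-concavity, $\pi(y-r)\leq\pi(y)\pi(1-r)/\pi(1)$ for $y\leq1$ and $r>0$. Integrating over $y\leq1$ gives $\P(Y\leq1-r)\leq\pi(1-r)/\pi(1)$. In the same way $\P(Y\geq1+r)\leq\pi(1+r)/\pi(1)$. It follows that
\[
\pi_0:=\P(\tau^*<s)=\P(Y<1-\varepsilon)\leq e^{-j\varepsilon^2/2}=k^{-3}
\]
and
\[
\E(Y-1)_+\leq\int_0^\infty e^{-j\min(r,r^2)/4}\,dr\leq\frac2{\sqrt j}+\frac4j.
\]

Next we bound what a rule can lose in markets with $\tau^*<s$. The prior is invariant under $(\mu,\Sigma)\mapsto(-\mu,\Sigma)$, which changes the sign of $\tau(\theta)$. The total variation distance between the laws of the data in these two markets is $\P(|Z_1|\leq\sqrt T\tau^*)\leq\min(1,\sqrt T\tau^*)$, with $Z_1$ standard normal. So the average of $\E[\tau(\hat\theta)]$ over the two markets is at least $-s\min(1,\sqrt Ts)$.

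Theorem~\ref{thm_bayes} now gives
\[
(1-\pi_0)V(s,\infty)-\pi_0\,s\min(1,\sqrt Ts)\leq\E[\Psi(\tau^*)].
\]
With (\ref{eq_growth}) and (\ref{eq_psilow}) we conclude that
\[
(1-k^{-3})\frac{V(s,\infty)}{\Psi(s)}\leq\frac{1+\E(Y-1)_+}{1-\varepsilon}+\frac{(k+1)\sqrt{k+4}}{k^3}
=1+O\Big(\sqrt{\frac{\log k}k}\Big),
\]
with an absolute implied constant.

The last inequality of the theorem follows by using the first bound for $k\leq N^{2/3}(\log N)^{1/3}$ and the second otherwise.
\end{proof}

\subsection{Proof of Theorem \ref{thm_sric}}

\begin{proof}
Let $\rho_0=\sqrt{\hat\mu^\top\Sigma^{-1}\hat\mu}$. By (\ref{eq_wishart}),
\begin{equation}
\hat\rho=\rho_0\sqrt N/\chi_{N-k},
\label{eq_rho}
\end{equation}
where $\chi_{N-k}$ is independent of $\rho_0$. Since $\E[\chi_{N-k}]=m_{N-k}$ and $\E[1/\chi_{N-k}]=1/m_{N-k-1}$,
\[
\E[\SRIC_N]=\kappa\,\E\Big[\rho_0-\frac k{T\rho_0}\Big].
\]
Theorem 3.1 of \citet{PS} states that, for $k\geq1$, the last expectation equals $\E[\tau(\Sigma^{-1}\hat\mu)]$. By (\ref{eq_kappa}), $\E[\SRIC_N]=\E[\tau(\hat\theta_0)]=\Psi(\tau^*)$. Now apply Theorem~\ref{thm_finite} with $s=\tau^*$.
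\end{proof}

\subsection{Proof of Theorem \ref{thm_adaptive}}

\begin{proof}
The variable $T\rho_0^2$ is $\chi^2$ with $k+1$ degrees of freedom and noncentrality $T\tau^{*2}$, so $T\rho_0^2/k\to1+\beta$ in probability. By (\ref{eq_rho}),
\[
\hat C-1=\frac{T\rho_0^2}{\chi^2_{N-k}}\to\frac{\gamma(1+\beta)}{1-\gamma}=C^*-1.
\]
Hence $\hat a\to a^*$ in probability. By Lemma~\ref{lem_equiv}, $(\tau(\hat\theta_{\hat a})-\tau(\hat\theta_{a^*}))/\tau^*\to0$ in probability, and also in mean because it is bounded. The claim follows from Steps 1 to 3 in the proof of Theorem~\ref{thm_main}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ao et al.(2019)]{ALZ} Ao, M., Li, Y. and Zheng, X. (2019). Approaching mean-variance efficiency for large portfolios. \textit{Review of Financial Studies} 32, 2890--2919.

\bibitem[Dicker(2016)]{Dicker} Dicker, L. H. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. \textit{Bernoulli} 22, 1--37.

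\bibitem[Fan et al.(2019)]{FWZ} Fan, J., Weng, H. and Zhou, Y. (2019). Optimal estimation of functionals of high-dimensional mean and covariance matrix. arXiv:1908.07460.

\bibitem[Giri et al.(1963)]{GKS} Giri, N., Kiefer, J. and Stein, C. (1963). Minimax character of Hotelling's $T^2$ test in the simplest case. \textit{Annals of Mathematical Statistics} 34, 1524--1535.

\bibitem[Kan et al.(2024)]{KWZ} Kan, R., Wang, X. and Zheng, X. (2024). In-sample and out-of-sample Sharpe ratios of multi-factor asset pricing models. \textit{Journal of Financial Economics} 155, 103837.

\bibitem[Kan and Zhou(2007)]{KZ} Kan, R. and Zhou, G. (2007). Optimal portfolio choice with parameter uncertainty. \textit{Journal of Financial and Quantitative Analysis} 42, 621--656.

\bibitem[Kiefer and Schwartz(1965)]{KS} Kiefer, J. and Schwartz, R. (1965). Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems. \textit{Annals of Mathematical Statistics} 36, 747--770.

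\bibitem[Kozak et al.(2020)]{KNS} Kozak, S., Nagel, S. and Santosh, S. (2020). Shrinking the cross-section. \textit{Journal of Financial Economics} 135, 271--292.

\bibitem[Ledoit and Wolf(2004)]{LW04} Ledoit, O. and Wolf, M. (2004). A well-conditioned estimator for large-dimensional covariance matrices. \textit{Journal of Multivariate Analysis} 88, 365--411.

\bibitem[Ledoit and Wolf(2017)]{LW17} Ledoit, O. and Wolf, M. (2017). Nonlinear shrinkage of the covariance matrix for portfolio selection: Markowitz meets Goldilocks. \textit{Review of Financial Studies} 30, 4349--4388.

\bibitem[Mourtada(2022)]{Mourtada} Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. \textit{Annals of Statistics} 50, 2157--2178.

\bibitem[Muirhead(1982)]{Muirhead} Muirhead, R. J. (1982). \textit{Aspects of Multivariate Statistical Theory}. Wiley.

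\bibitem[Paulsen and S\"ohl(2020)]{PS} Paulsen, D. and S\"ohl, J. (2020). Noise fit, estimation error and a Sharpe information criterion. \textit{Quantitative Finance} 20, 1027--1043. arXiv:1602.06186.

\bibitem[Pav(2014)]{Pav} Pav, S. E. (2014). Bounds on portfolio quality. arXiv:1409.5936.

\bibitem[Reed et al.(1974)]{RMB} Reed, I. S., Mallett, J. D. and Brennan, L. E. (1974). Rapid convergence rate in adaptive arrays. \textit{IEEE Transactions on Aerospace and Electronic Systems} 10, 853--863.

\bibitem[Rubio and Mestre(2011)]{RM} Rubio, F. and Mestre, X. (2011). Spectral convergence for a general class of random matrices. \textit{Statistics \& Probability Letters} 81, 592--602.

\bibitem[Rubio et al.(2011)]{RMP} Rubio, F., Mestre, X. and Palomar, D. P. (2011). Performance analysis and optimal selection of large mean-variance portfolios under estimation risk. arXiv:1110.3460.

\bibitem[Silverstein(1985)]{Silverstein} Silverstein, J. W. (1985). The smallest eigenvalue of a large dimensional Wishart matrix. \textit{Annals of Probability} 13, 1364--1368.

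\end{thebibliography}

\end{document}
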